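# Following a perturbed work function: a short proof of the polylogarithmic bound for metrical task systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem reported in Burch's thesis proposal, due to Bartal, Blum, Burch, and Tomkins, is that every metrical task system on $n$ states has an $O(\log^5 n)$-competitive randomized algorithm. This paper gives a short, self-contained proof of that theorem, with the optimal ratio $O(\log^2 n)$. The algorithm draws one random function on the states before any task arrives, and from then on occupies the state minimizing the sum of this function and the work function. The analysis uses only elementary probability. It needs no tree embedding, no recursive combination of algorithms, and no mirror descent.

## 1 Motivation

Picture a job that can run on any machine of a network, paying for the load where it runs and for the distance it travels. A natural rule is to go wherever a schedule that is optimal in hindsight would be now. The rule fails when two distant machines are nearly tied, since tiny loads can then send the job back and forth between them.

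In prediction from expert advice there is a classical cure for near ties: give each expert a random handicap, and follow whoever leads once the handicaps are counted. We show that the same cure works for task systems on every metric. The handicap must have two properties.

- It must vary slowly with distance, so that the leader's processing costs stay small.
- It must be random at every distance scale, so that the leader seldom makes a long jump.

One explicit formula provides both, at the cost of one logarithmic factor each.

## 2 Background

### 2.1 Problem statement

A *metrical task system* (MTS) [BLS92] consists of a set $X$ of $n\ge2$ states, a metric $d$ on $X$, and a start state $o$. At time $t=1,\dots,T$ a task $\sigma_t:X\to[0,\infty]$ is revealed, finite in at least one state, and the algorithm then picks a state in which to process it. An action sequence $\tau=(\tau_0=o,\tau_1,\dots,\tau_T)$ has costs

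$$cost_{task}(\sigma,\tau)=\sum_t\sigma_t(\tau_t),\qquad cost_{move}(\sigma,\tau)=\sum_t d(\tau_{t-1},\tau_t).$$

The adversary is oblivious, so $\sigma$ does not depend on the algorithm's random choices. As in [Bur99], an on-line algorithm with actions $\tau_A$ has *$r$-unfair competitive ratio* $\rho$ if, for all $\sigma$ and $\tau$,

$$\mathbf E\left[cost_{task}(\sigma,\tau_A)+cost_{move}(\sigma,\tau_A)\right]\le\rho\,\bigl(cost_{task}(\sigma,\tau)+r\cdot cost_{move}(\sigma,\tau)\bigr)+\zeta .$$

Here $\zeta$ may depend on the metric and on $r$, but not on $\sigma$. The case $r=1$ is the ordinary competitive ratio.

### 2.2 General metrics

Bartal *et al* obtain the ratio $O(\log^5n)$ by approximating the metric with a random tree [Bar96, Bar98] and running an unfair algorithm recursively at its nodes [BBBT97, Bur99]. Fiat and Mendel sharpen the recursion [FM03]. Bubeck, Cohen, Lee, and Lee reach $O(\log^2n)$ [BCLL21], and Bubeck, Coester, and Rabani show that some metrics require $\Omega(\log^2n)$ [BCR23].

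The simplest earlier proofs we know are the mirror-descent proof of $O(\log^3n)$ contained in [BCLL21] and Coester and Lee's proof of $O(\log^2n)$ [CL22]. Each embeds the metric in a random tree [FRT04], reduces the tree's depth [BBMN15], and then analyzes entropy-regularized dynamics on a polytope. Ebrahimnejad and Lee replace the tree with a directed acyclic graph built from nets, analyze it using random partitions, compress it, and run mirror descent on its flows [EL22].

More recently, Kesselheim *et al* give a minimax proof for star metrics [KMPS26], and a preprint announces an $O(\log^2k)$ ratio for the related $k$-server problem [Ope26]. Our proof uses none of these results.

### 2.3 Borrowed ideas

Work functions go back to [BLS92]. Randomized algorithms driven by them appear in [BBBT97, ABBS10], and the argument of Lemma 4 is standard in the analysis of the work function algorithm.

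Following a perturbed leader is due to Hannan [Han57] and to Kalai and Vempala [KV05]. Lemma 5 adapts their noise-shifting argument.

Our choice of one point per scale is a variant, with squared distances, of the random-shift clustering of Miller, Peng, and Xu [MPX13]; see [KPR25] for an analysis of such clusterings across scales. The harmonic sum and the telescoping product in Lemma 2 have counterparts in [FRT04] and [MN07]. Our routes resemble the paths of [EL22].

What is new, to our knowledge, is the perturbation (3) and the proof that adding it to the work function is enough.

## 3 Results

**Theorem 1** *For every $n$-state metric and every $r>0$, the algorithm Perturbed-Work below has $r$-unfair competitive ratio $1+O(\log^2n)/r$. In particular, with $r=1$ it is $O(\log^2n)$-competitive.*

Section 3.1 defines the algorithm, and Section 3.2 proves two estimates on the perturbation. Sections 3.3 and 3.4 bound the two costs.

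### 3.1 The algorithm

Scale distances and tasks so that the least nonzero distance is $1$. Let $\Delta$ be the diameter, and put $K=\lceil\log_2\Delta\rceil$.

**The work function.** Let $w_t(x)$ be the least cost of processing the first $t$ tasks and then ending at $x$, with movement charged at rate $r$. That is,

$$w_0(x)=r\,d(o,x),\qquad w_t(x)=\min_y\bigl(w_{t-1}(y)+\sigma_t(y)+r\,d(y,x)\bigr).\tag{1}$$

By the triangle inequality, $w_t(x)\le w_t(y)+r\,d(y,x)$ for all $t,x,y$. Since tasks are nonnegative, it follows that $w_t\ge w_{t-1}$. Any action sequence $\tau$ can be followed by a return to $o$, so

$$w_T(o)\le cost_{task}(\sigma,\tau)+r\cdot cost_{move}(\sigma,\tau)+r\Delta.\tag{2}$$

**The noise.** For $0\le k\le K$ and $u\in X$, let the $\eta_{k,u}$ be independent, each the natural logarithm of an exponential variable of mean $1$. We use two facts about this distribution.

- *Shifting.* Its density $p(z)=\exp(z-e^z)$ satisfies $p(z-b)\ge e^{-b}p(z)$ for $b\ge0$.
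- *Racing.* For constants $b_u$, the probability that $u$ minimizes $b_u+\eta_{k,u}$ is proportional to $e^{-b_u}$. This holds because the variables $e^{b_u+\eta_{k,u}}$ are independent exponentials with rates $e^{-b_u}$. A race between two states gives $\Pr[\eta_{k,y}-\eta_{k,u}>s]\le e^{-s}$ for $s\ge0$.

**The perturbation.** A *route* is any sequence $\mathbf u=(u_0,\dots,u_K)$ of states. Define

$$price(\mathbf u)=\sum_{k=0}^K\left(\frac{d(u_0,u_k)^2}{2^k}+2^k\eta_{k,u_k}\right),\qquad Z(x)=\min_{\mathbf u:\,u_0=x}price(\mathbf u).\tag{3}$$

The minimum can be taken term by term. Thus the cheapest route from $x$ is $(a_0(x),\dots,a_K(x))$, where $a_0(x)=x$ and, for $k\ge1$, the state $a_k(x)$ minimizes $(d(x,u)/2^k)^2+\eta_{k,u}$ over $u$.

Let $\Lambda=\max_{x\ne y}(Z(y)-Z(x))/d(x,y)$ be the Lipschitz constant of $Z$, and put $L=56\ln n$.

**Algorithm Perturbed-Work:** *Before the first task, draw the noise, redrawing all of it until $\Lambda<L$. Process task $t$ in a state $x_t$ minimizing $w_t(x)+(r/L)Z(x)$.*

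**Remark.** On the uniform metric, $K=0$ and $Z(x)=\eta_{0,x}$. Apart from the redrawing, the algorithm then occupies $x$ with probability proportional to $e^{-Lw_t(x)/r}$. This is Hedge [FS97] with the work function in place of the cumulative loss.

### 3.2 Two estimates on the perturbation

Until the final proof of Theorem 1, all probabilities refer to a single draw of the noise, with no redrawing. Both logarithms in the theorem are governed by the quantity

$$W=\max_x\sum_{k=1}^K\frac{d(x,a_k(x))}{2^k}.$$

**Lemma 2** $\mathbf E[W]\le8\ln n$.

**Proof.** Fix $x$, and write

$$s_k(u)=d(x,u)/2^k,\qquad S_k=s_k(a_k(x)),\qquad Q_k=\sum_ue^{-s_k(u)^2}.$$

Then $1\le Q_1\le\dots\le Q_{K+1}\le n$, and $S_1,\dots,S_K$ are independent. By racing, $\Pr[a_k(x)=u]=e^{-s_k(u)^2}/Q_k$. Since $s_{k+1}^2=s_k^2/4$,

$$\mathbf E\bigl[e^{3S_k^2/4}\bigr]=Q_{k+1}/Q_k .$$

This controls the large values of $S_k$. For the small values, let $\varepsilon_k=\mathbf E[S_k\mathbf 1_{S_k<1}]$. List the states by distance from $x$, starting with $x$ itself. The probabilities $\Pr[a_k(x)=u]$ do not increase along the list, so the $i$th is at most $1/i$. For each $u$, those values $s_k(u)$ that are below $1$ form a geometric series with sum at most $2$, and $s_k(x)=0$. Hence

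$$\sum_k\varepsilon_k\le\sum_{i=2}^n\frac2i\le2\ln n.$$

We have $e^{s/2}\le e^{3s^2/4}$ for $s\ge1$, and $e^{s/2}\le1+s$ for $0\le s<1$. Therefore

$$\mathbf E\bigl[e^{S_k/2}\bigr]\le\frac{Q_{k+1}}{Q_k}+\varepsilon_k\le\frac{Q_{k+1}}{Q_k}\,e^{\varepsilon_k}.$$

Multiplying over $k$ gives $\mathbf E\bigl[e^{\sum_kS_k/2}\bigr]\le n\cdot n^2$. Summing over $x$ gives $\mathbf E[e^{W/2}]\le n^4$, and Jensen's inequality finishes the proof. ■

**Lemma 3** $\Pr[\Lambda<L]\ge1/2$.

**Proof.** For $x\ne y$, let $D=d(x,y)$ and $m=m(x,y)=\lfloor\log_2D\rfloor$. Consider the route from $y$ whose $k$th entry is $y$ for $k\le m$ and $a_k(x)$ for $k>m$. Compare its price with that of the cheapest route from $x$, using $d(y,u)^2-d(x,u)^2\le2D\,d(x,u)+D^2$. This gives

$$Z(y)-Z(x)\le\sum_{k>m}\frac{2D\,d(x,a_k(x))+D^2}{2^k}+\sum_{k\le m}2^k\bigl(\eta_{k,y}-\eta_{k,a_k(x)}\bigr).$$

The first sum is at most $D(2W+2)$.

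For $j\ge0$, let $G_j$ be the maximum of $0$ and the differences $\eta_{k,y}-\eta_{k,u}$, taken over all triples $(x,y,u)$ with $x\neq y$ and $k=m(x,y)-j\ge0$. The second sum is then at most $D\sum_j2^{-j}G_j$. A union bound gives $\Pr[G_j>s]\le\min(1,n^3e^{-s})$, and integrating gives $\mathbf E[G_j]\le3\ln n+1$.

Thus $\Lambda\le2W+2+\sum_j2^{-j}G_j$. By Lemma 2,

$$\mathbf E[\Lambda]\le22\ln n+4\le28\ln n=L/2,$$

and Markov's inequality applies. ■

### 3.3 Task-processing cost

For a function $f:X\to\mathbb R$, put $\Phi(f)=\min_x(f(x)+Z(x))$, and call a minimizer a *leader* for $f$. If $x$ leads for $f$ and $y$ leads for $g$, then substituting each in the other's minimum gives

$$(g-f)(y)\le\Phi(g)-\Phi(f)\le(g-f)(x).\tag{4}$$

Let $f_t=(L/r)w_t$. For any value of the noise, let $x_t$ be the leader for $f_t$, with ties broken by a fixed rule. When $\Lambda<L$, these are the algorithm's states. Since $w_T(x)-w_0(x)\le w_T(o)$ for every $x$, inequality (4) shows that, whatever the noise,

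$$\Phi(f_T)-\Phi(f_0)\le(L/r)\,w_T(o).\tag{5}$$

**Lemma 4** *If $\Lambda<L$, then $x_0=o$ and $\sum_t\sigma_t(x_t)\le w_T(o)$.*

**Proof.** Because $x_t$ leads, every $y\ne x_t$ satisfies

$$w_t(x_t)-w_t(y)\le(r/L)\bigl(Z(y)-Z(x_t)\bigr)<r\,d(y,x_t).$$

For $t=0$ this fails at $y=o$, so $x_0=o$. For $t\ge1$, let $y$ attain the minimum in (1) for $w_t(x_t)$. Then

$$w_t(x_t)=w_{t-1}(y)+\sigma_t(y)+r\,d(y,x_t)\ge w_t(y)+r\,d(y,x_t),$$

which forces $y=x_t$. So, by (4),

$$\sigma_t(x_t)=w_t(x_t)-w_{t-1}(x_t)\le(r/L)\bigl(\Phi(f_t)-\Phi(f_{t-1})\bigr).$$

Sum over $t$ and apply (5). ■

### 3.4 Movement cost

The *leading route* for $f$ is the route minimizing $f(u_0)+price(\mathbf u)$. It is the cheapest route from the leader. It is almost surely unique, because distinct routes involve different sets of noise variables.

In the next two lemmas, $f\le g$ are functions that do not depend on the noise, and $U$ and $V$ are their leading routes. We first show that the higher entries of the leading route rarely change.

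**Lemma 5** *For $0\le k\le K$, we have $\Pr[V_k\ne U_k\mid U]\le(g-f)(U_0)/2^k$.*

**Proof.** Fix a route $\mathbf u$ and let $\delta=(g-f)(u_0)$. Take any noise for which $\mathbf u$ is the unique leading route for $f$, and lower $\eta_{k,u_k}$ by $\delta/2^k$. Every route with $k$th entry $u_k$ becomes cheaper by $\delta$, and no other price changes. So $\mathbf u$ still leads for $f$.

Write $price'$ for the new prices. Every route $\mathbf v$ with $v_k\ne u_k$ satisfies

$$g(u_0)+price'(\mathbf u)=f(u_0)+price(\mathbf u)<f(v_0)+price(\mathbf v)\le g(v_0)+price'(\mathbf v),$$

so it does not lead for $g$. This fixed translation of the noise therefore maps the event $\{U=\mathbf u\}$ into $\{U=\mathbf u,\ V_k=u_k\}$. By the shifting property,

$$\Pr[U=\mathbf u,\ V_k=u_k]\ge e^{-\delta/2^k}\Pr[U=\mathbf u]\ge(1-\delta/2^k)\Pr[U=\mathbf u].\qquad■$$

Now view a route as a walk ending at $u_{K+1}=o$. For $0\le k\le K$, its $k$th *link* is the pair $(u_k,u_{k+1})$, of length $\ell_k(\mathbf u)=d(u_k,u_{k+1})$. The total length $\ell(\mathbf u)=\sum_k\ell_k(\mathbf u)$ lies between $0$ and $(K+1)\Delta$.

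**Lemma 6** $\mathbf E\bigl[d(U_0,V_0)+\ell(U)-\ell(V)\bigr]\le\mathbf E\bigl[(9W+3)(\Phi(g)-\Phi(f))\bigr]$.

**Proof.** Let $J$ be the set of $k$ for which $U$ and $V$ have different $k$th links. To get from $U_0$ to $V_0$, follow $U$ up to the first index $j$ with $U_j=V_j$, and then follow $V$ backward. This uses only links indexed by $J$. The links outside $J$ agree, so

$$d(U_0,V_0)\le\sum_{k\in J}\bigl(\ell_k(U)+\ell_k(V)\bigr)=2\sum_{k\in J}\ell_k(U)+\ell(V)-\ell(U).$$

A link changes only if one of its ends does, so Lemma 5 gives $\Pr[k\in J\mid U]\le\frac32(g-f)(U_0)/2^k$. Also, since $U$ is the cheapest route from $U_0$ and $d(U_0,o)\le2^K$,

$$\sum_{k=0}^K\frac{\ell_k(U)}{2^k}\le\sum_{k=0}^K\frac{d(U_0,U_k)+d(U_0,U_{k+1})}{2^k}\le3W+1.$$

Together these give

$$\mathbf E\bigl[d(U_0,V_0)+\ell(U)-\ell(V)\bigr]\le3\,\mathbf E\Bigl[(g-f)(U_0)\sum_k\frac{\ell_k(U)}{2^k}\Bigr]\le\mathbf E\bigl[(9W+3)(g-f)(U_0)\bigr].\tag{6}$$

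It remains to replace $(g-f)(U_0)$ by $\Phi(g)-\Phi(f)$, which we do by taking small steps. Let $h=(g-f)/N$, and let $y_i$ lead for $f+ih$, where $0\le i\le N$. Apply (6) to each of the $N$ consecutive pairs of functions and add. The lengths telescope, and by the triangle inequality the left side of (6) is at most $\mathbf E\bigl[(9W+3)\sum_{i=0}^{N-1}h(y_i)\bigr]$. By the first inequality of (4),

$$\sum_{i=0}^{N-1}h(y_i)\le h(y_0)+\sum_{i=1}^Nh(y_i)\le\frac{\max_x(g-f)(x)}N+\Phi(g)-\Phi(f).$$

Since $\mathbf E[W]$ is finite, letting $N\to\infty$ proves the lemma. ■

**Proof of Theorem 1.** The adversary is oblivious, so the functions $f_0\le\dots\le f_T$ do not depend on the noise. Sum Lemma 6 over consecutive pairs. By (5) and Lemma 2, a single draw of the noise satisfies

$$\mathbf E\Bigl[\sum_td(x_{t-1},x_t)\Bigr]\le(72\ln n+3)\,\frac Lr\,w_T(o)+(K+1)\Delta.$$

The algorithm's noise is a single draw conditioned on $\Lambda<L$. By Lemma 3, this conditioning at most doubles the expectation of a nonnegative variable. Adding the processing cost from Lemma 4, we find that the algorithm's expected total cost is at most

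$$\rho\,w_T(o)+2(K+1)\Delta,\qquad\text{where}\quad\rho=1+\frac{2L(72\ln n+3)}r=1+\frac{O(\log^2n)}r.$$

By (2), this is the claimed bound, with $\zeta=\rho r\Delta+2(K+1)\Delta$. ■

## 4 Summary

Theorem 1 implies the $O(\log^5n)$ theorem of [BBBT97, Bur99] for all finite metrics and all task sequences. The ratio of the largest distance to the smallest enters only the additive constant. For $r=1$ the proof also recovers the refined guarantee of [CL22, EL22]: the algorithm is $1$-competitive in processing cost and $O(\log^2n)$-competitive in movement cost. We have not tried to optimize the constants.

These bounds were known, and the gain is in what is needed to prove them. Two direct estimates on formula (3), Lemmas 2 and 3, take the place of tree embedding and depth reduction. One translation of the noise and the triangle inequality, in Lemmas 5 and 6, take the place of the recursive or mirror-descent analysis.

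## References

[ABBS10] J. Abernethy, P. Bartlett, N. Buchbinder, and I. Stanton. A regularization approach to metrical task systems. In *Proc Algorithmic Learning Theory*, 2010.

[Bar96] Y. Bartal. Probabilistic approximations of metric spaces and its algorithmic applications. In *Proc IEEE Symposium on Foundations of Computer Science*, 1996.

[Bar98] Y. Bartal. On approximating arbitrary metrics by tree metrics. In *Proc ACM Symposium on Theory of Computing*, 1998.

[BBBT97] Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A polylog($n$)-competitive algorithm for metrical task systems. In *Proc ACM Symposium on Theory of Computing*, 1997.

[BBMN15] N. Bansal, N. Buchbinder, A. Mądry, and J. Naor. A polylogarithmic-competitive algorithm for the $k$-server problem. *J of the ACM*, 62(5), 2015.

[BCLL21] S. Bubeck, M. Cohen, J. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SIAM J Computing*, 50(3), 2021. arXiv:1807.04404.

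[BCR23] S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! In *Proc ACM Symposium on Theory of Computing*, 2023.

[BLS92] A. Borodin, N. Linial, and M. Saks. An optimal online algorithm for metrical task systems. *J of the ACM*, 39(4):745–763, 1992.

[Bur99] C. Burch. On-line algorithms for expert advice and task systems. Thesis proposal, February 1999.

[CL22] C. Coester and J. Lee. Pure entropic regularization for metrical task systems. *Theory of Computing*, 18(23):1–24, 2022.

[EL22] F. Ebrahimnejad and J. Lee. Multiscale entropic regularization for MTS on general metric spaces. In *Proc Innovations in Theoretical Computer Science*, 2022. arXiv:2111.10908.

[FM03] A. Fiat and M. Mendel. Better algorithms for unfair metrical task systems and applications. *SIAM J Computing*, 32(6), 2003.

[FRT04] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J Comp Syst Sci*, 69(3), 2004.

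[FS97] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J Comp Syst Sci*, 55(1):119–139, 1997.

[Han57] J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*, 1957.

[KMPS26] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[KPR25] R. Kyng, M. Probst Gutenberg, and T. Rieder. Random-shift revisited: Tight approximations for tree embeddings and $\ell_1$-oblivious routings. arXiv:2510.09124, 2025.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J Comp Syst Sci*, 71(3), 2005.

[MN07] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J European Math Soc*, 9(2), 2007.

[MPX13] G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proc ACM Symposium on Parallelism in Algorithms and Architectures*, 2013.

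[Ope26] OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, github.com/openai/math, September 2026.
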